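# Minimax and Dimension-Free Regret for Margin-Based Information Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study information filtering when relevance labels are generated by an unknown probabilistic linear function and are observed only on forwarded instances. For $n$ instances in $\mathbb R^N$ with margin $\gamma$, Cesa-Bianchi, Conconi and Gentile proved a regret bound of order $(N\sqrt n\ln n)/\gamma$. We determine the minimax regret of their model up to a universal constant, for all $n$, all $N\ge4$ and all $\gamma\le1/16$. It is of order $(N/\gamma)\ln(1/\gamma)\ln n$ on long sequences, and of order $\min\{\sqrt n/\gamma,\,n^{3/4}\}$ when $N\ge\sqrt n$. A single polynomial-time rule, which does not know $\gamma$, is optimal in all regimes. A variant attains the dimension-free bound in time $O(N\ln^2n)$ per instance and can be run with any kernel.

## 1 Introduction

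A filter placed between a stream of documents and a user learns only from what it lets through. The user can judge a forwarded document, but never sees a discarded one. Since the filter is charged for errors of both kinds, it must sometimes forward documents that it believes to be nonrelevant.

Cesa-Bianchi, Conconi and Gentile [5] studied this problem when documents form an arbitrary fixed sequence of unit vectors $x_1,\dots,x_n\in\mathbb R^N$, and the label of $x_t$ is a random sign with mean $u^\top x_t$ for a hidden unit vector $u$. The regret is the expected number of mistakes in excess of those made by the rule that knows $u$. Their main result [5, Theorem 3] bounds the regret of the rule P-RIDGE-FIL by $O((N\sqrt n\ln n)/\gamma)$, where $\gamma=\min_t|u^\top x_t|$. This bound is vacuous when $N\ge\sqrt n$, which is the usual situation with text or with kernels.

Better bounds follow from later work, since filtering is a linear contextual bandit problem with the two actions $x_t$ and $0$. Confidence ellipsoids [1] give $N^2/\gamma$ up to logarithms. The layered algorithms of [4, 8] give $O(\sqrt{Nn\ln^3n})$, and under a margin assumption the same analysis yields $(N/\gamma)\,\mathrm{polylog}(n)$. Without a margin, the optimal rate on long sequences is $\sqrt{Nn\ln n}$ [9, 14], and the optimal dimension-free rate is $n^{3/4}$ [2, 9]. In the apple tasting model of [10], the agnostic construction of [15] can be combined with the Perceptron mistake bound to give $O(\sqrt{n\ln n}/\gamma)$. However, that rule needs $\gamma$ and aggregates about $n^{1/\gamma^2}$ experts. We know of no earlier rule with dimension-free regret $\sqrt n/\gamma$, even up to logarithms, that runs in time polynomial in $n$, $N$ and $1/\gamma$.

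We give such a rule, with no logarithmic factor, and we find the exact order of the minimax regret. The general formula is (2) below. These are some of its special cases.

| Regime | Order of the minimax regret |
|---|---|
| $N\ge\sqrt n$ | $\min\{\sqrt n/\gamma,\ n^{3/4}\}$ |
| $n\ge(N/\gamma)^3$ | $(N/\gamma)\ln(1/\gamma)\ln n$ |
| constant margin | $N\ln(1+\sqrt n/N)$ |
| no margin | $\sqrt{nN\ln(1+\sqrt n/N)}$ |

Like P-RIDGE-FIL, our rules take $n$ as input. Our upper bounds use the fact that the sequence is fixed in advance. Unlike those of [1, 9], they do not cover instances chosen in response to past labels. We have not optimized the constants.

In Section 2 we fix the notation and state the rate. In Section 3 we prove the lower bound on sequences made of repeated instances. In Section 4 we introduce the rule VETO-FIL, prove the matching upper bound, and derive its fast dimension-free variant.

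## 2 Learning model, notation and preliminaries

The vectors $u,x_1,\dots,x_n\in\mathbb R^N$ are fixed and have norm at most 1. The labels $Y_t\in\{-1,1\}$ are independent, with $\mathbb E[Y_t]=\Delta_t=u^\top x_t$. In trial $t$ the rule sees $x_t$, and either forwards it and observes $Y_t$, or discards it. A decision is *wrong* if it forwards when $\Delta_t<0$ or discards when $\Delta_t>0$. A wrong decision raises the probability of a mistake by $|\Delta_t|$, so the expected cumulative regret is

$$R_n=\sum_{t=1}^n|\Delta_t|\;\mathbb P(\text{decision }t\text{ is wrong}).\tag{1}$$

Let $R^*(n,N,\gamma)$ be the infimum, over all randomized rules, of the supremum of $R_n$ over unit vectors with $\min_t|\Delta_t|\ge\gamma$. We write $\{\phi\}$ for the indicator of a predicate $\phi$, and $f\lesssim g$ if $f\le Cg$ for a universal constant $C$.

The rate is expressed through the quantities

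$$d=\min\{N,\sqrt n\},\qquad Z=\frac{\sqrt n}{d},\qquad D=d\ln(eZ),\qquad\gamma_0=\sqrt{D/n},$$

and the truncated logarithm $\ell(z)=1+\ln\min\{z,Z\}$, defined for $z\ge1$. For $\gamma_0\le\gamma\le1$ set

$$\Phi(\gamma)=\frac d\gamma\;\ell\Big(\frac1\gamma\Big)\,\ell\Big(\frac\gamma{\gamma_0}\Big).$$

Theorems 1 and 4 show that, for all $n\ge1$, $N\ge4$ and $0\le\gamma\le1/16$,

$$\Phi(\bar\gamma)\lesssim R^*(n,N,\gamma)\lesssim\Phi(\bar\gamma),\qquad\text{where }\bar\gamma=\max\{\gamma,\gamma_0\}.\tag{2}$$

Since $\ln^2(eZ)\le2Z$, we have $\Phi(\gamma)\le2\sqrt n/\gamma$ in every dimension. We will also use

$$Z\le\gamma_0^{-2}\le DZ^2\qquad\text{and}\qquad D/\gamma\le2\Phi(\gamma).\tag{3}$$

The first pair of inequalities follows from $1\le d\le D\le\sqrt n$. The last follows from $\ell(1/\gamma)\ell(\gamma/\gamma_0)\ge\ell(1/\gamma_0)\ge\ell(\sqrt Z)\ge\frac12\ln(eZ)$.

We need two standard facts. The first is Hoeffding's inequality [11]: if the $c_i$ are constants with $\sum_ic_i^2\le v$, then each tail of $\sum_ic_i(Y_i-\Delta_i)$ beyond $z>0$ has probability at most $e^{-z^2/(2v)}$. The second is the Bretagnolle–Huber inequality [12, Theorem 14.2]: $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for all probability measures $P,P'$ and all events $E$.

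## 3 A model with repeated instances

We first consider sequences made of blocks of identical instances. Each block has a hidden bit, rarely equal to 1, which decides whether forwarding is correct. A rule must either pay to test a block or risk losing all of it. Each coordinate of $u$ holds several bits as its digits in base 4, and successive blocks probe finer digits. Rare good blocks appear in the lower bounds of [2, 9, 10], and geometrically growing instances in that of [14]. In combining the two we must take care that a good block, which is forwarded at no cost, reveals the digits that follow it.

**Theorem 1** *For all $n\ge1$, $N\ge4$ and $0\le\gamma\le1/16$, we have $R^*(n,N,\gamma)\gtrsim\Phi(\bar\gamma)$.*

*Proof.* Let $g=\min\{\bar\gamma,1/16\}$, so that $g\ge\gamma$ and $\bar\gamma/16\le g\le\bar\gamma$. Let $r=\lceil d/4\rceil$, so that $r\le d$ and $r+3\le N$. Let $H\ge1$ be the largest integer such that

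$$a:=4^{H-1}\le\min\{Z^{1/3},\,1/(16g)\}.$$

Then $H\gtrsim\ell(1/\bar\gamma)$, $H\le a$ and $rH\le D\le n$. The block length is $m=\lfloor n/(rH)\rfloor\ge n/(2rH)$.

*The sequences.* Number the coordinates from 0. For $\theta\in\{0,1\}^{r\times H}$ define $w_\theta\in\mathbb R^r$ by

$$(w_\theta)_i=6ga\sum_{h=1}^H4^{1-h}\theta_{i,h}.$$

Call $\theta$ *admissible* if $\|w_\theta\|\le3/4$. In that case let $u$ have the entries $(1/2,w_\theta)$ in coordinates $0,\dots,r$, and use coordinate $r+1$ to make it a unit vector.

The blocks $(i,h)$ are presented in lexicographic order. The instance of block $(i,h)$ has

$$\text{coordinate }i\text{ equal to }\frac{4^{h-1}}{2a},\qquad\text{coordinate }0\text{ equal to }-4g-6g\sum_{h'<h}4^{h-h'}\theta_{i,h'}.$$

These have absolute values at most $1/2$ and $8ga\le1/2$. We use coordinate $r+2$ to make the instance a unit vector, and all other entries are zero. Any trials left at the end use the basis vector of coordinate 0. The margin in block $(i,h)$ is

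$$-2g+3g\sum_{h'\ge h}4^{h-h'}\theta_{i,h'}.\tag{4}$$

It lies in $[-2g,-g]$ if $\theta_{i,h}=0$ and in $[g,2g]$ otherwise, so the margin condition holds.

*The prior.* Put $Q=mg^2$. Under the prior $\mu$ the bits are independent, and each equals 1 with probability

$$\alpha=2^{-11}\min\{1,\ Q^{-1/2},\ (rg^2a^2)^{-1}\}.$$

Let $G_{i,h}$ be the set of $\theta$ such that $\|w_\theta\|\le3/8$ and $\theta_{i,h-k}=0$ for all $0\le k\le\min\{h-1,\sqrt Q\}$. We have $\mathbb E_\mu\|w_\theta\|^2\le64rg^2a^2\alpha\le1/32$. Markov's inequality and a union bound give

$$\mu(G_{i,h})\ge1-2/9-\alpha(1+\sqrt Q)\ge1/2.$$

*One block.* Fix a rule. Let $R_{i,h}(\theta)$ be its expected regret in block $(i,h)$, with $R_{i,h}(\theta)=0$ if $\theta$ is not admissible. Take $\theta\in G_{i,h}$ and obtain $\theta'$ by setting bit $(i,h)$ to 1. Then $\theta'$ is admissible, because $6ga\le3/8$.

Under $\theta$ and $\theta'$ the instances coincide up to the end of block $(i,h)$. By (4), their margins differ only in the blocks $(i,h-k)$, $k\ge0$, where the difference is $3g4^{-k}$. Two signs with means $\Delta,\Delta'$ have divergence at most $(\Delta-\Delta')^2/(1-\Delta'^2)$. Each label observed in block $(i,h-k)$ therefore contributes at most $10g^216^{-k}$.

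Under $\theta$, the expected number of labels observed in that block is at most $R_{i,h-k}(\theta)/g$ if $k\le\sqrt Q$, and at most $m\le k^2/g^2$ otherwise. By the chain rule, the divergence between the laws of the histories up to the end of block $(i,h)$ is at most $10+X_{i,h}(\theta)$, where

$$X_{i,h}(\theta)=10g\sum_{k=0}^{h-1}16^{-k}R_{i,h-k}(\theta).$$

Apply the Bretagnolle–Huber inequality to the event that at least half of block $(i,h)$ is forwarded. This gives

$$R_{i,h}(\theta)+R_{i,h}(\theta')\ge\frac{mg}4\,e^{-10-X_{i,h}(\theta)}.$$

The pairs $\{\theta,\theta'\}$ are disjoint and $\mu(\theta')\ge\alpha\mu(\theta)$. Sum over $G_{i,h}$, and use Jensen's inequality together with $\mathbb E_\mu[X_{i,h}\mid G_{i,h}]\le2\mathbb E_\mu X_{i,h}$. With $c=e^{-10}/8$ we obtain

$$g\,\mathbb E_\mu R_{i,h}\ge c\,\alpha Q\exp(-2\,\mathbb E_\mu X_{i,h}).$$

*All blocks.* Let $z$ be the average of $g\,\mathbb E_\mu R_{i,h}$ over the blocks. The average of $\mathbb E_\mu X_{i,h}$ is at most $11z$, so Jensen's inequality gives $z\ge c\alpha Qe^{-22z}$. Since $ze^{22z}\le e^{23z}-1$, it follows that $z\ge\frac1{23}\ln(1+c\alpha Q)$. Moreover,

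$$Q\ge\frac{ng^2}{2D}\ge\frac{(\bar\gamma/\gamma_0)^2}{512}\qquad\text{and}\qquad\frac Q{rg^2a^2}\ge\frac n{2r^2Ha^2}\ge\frac{Z^2}{2a^3}\ge\frac Z2.$$

Hence $\alpha Q\gtrsim\min\{\bar\gamma/\gamma_0,Z\}$ and $z\gtrsim\ell(\bar\gamma/\gamma_0)$. Some admissible $\theta$ has regret at least $rHz/g\gtrsim\Phi(\bar\gamma)$. $\square$

## 4 Least squares filtering with vetoes

The error of a ridge regression estimate is the sum of a noise term and a bias term. With regularization $\lambda$, the noise has variance at most $1/\lambda$ on every instance, whatever the dimension. The bias can be large on a given instance. However, if instances are sampled at rate $p$, its squares sum to $O(\lambda/p)$ in expectation. We therefore control the noise trial by trial and the bias only in total.

A single $\lambda$ that makes the noise negligible on all trials costs a logarithmic factor in the bias. We use instead a range of values, and let each estimator *veto* the discarding of an instance. For an instance with positive margin to be lost, every estimator must fail. A heavily regularized estimator is biased more often, but its bias matters only if the less regularized ones fail too. This gives a convergent series in place of the logarithm.

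A vetoed instance moves on to a new level, which samples more often and has a finer resolution. When $N<\sqrt n$, each level also gives priority to instances lying in poorly explored directions.

Levels trained on disjoint samples are due to Auer [4], and confidence that varies with the resolution is used in [3, 14]. Sampling according to a label-independent variance bound is as in [4, 6]. The comparison of estimators along a bias–variance scale recalls Lepskii's method [13].

The levels are $j=0,\dots,J$, where $J=\lfloor\log_2(1/\gamma_0)\rfloor$. We drop the index $j$ when the level is clear. Level $j$ has resolution $\varepsilon$, sampling rates $p\le q$, confidence $L$ and regularization factor $\rho$, given by

$$\varepsilon=2^{-j},\quad p=\frac{\gamma_0^2}{\varepsilon^2},\quad q=\min\{1,Z^4p\},\quad L=1+\ln\min\Big\{\frac1p,Z^{12}\Big\},\quad\rho=\max\Big\{Z^{-4},\frac{\varepsilon^2}{16}\Big\}.$$

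Let $K\ge0$ be the least integer with $4^KL\ge1+\ln(1/p)$. Note that

$$K\ge1\quad\Longrightarrow\quad p<Z^{-12},\quad L=1+12\ln Z,\quad4^KL<4\big(1+\ln(1/p)\big).\tag{5}$$

The estimators of the level are indexed by $k=-j,\dots,K$. Their variance bounds and thresholds are

$$v_k=\frac{4^{-k}\varepsilon^2}{8L}\le\frac18,\qquad\tau_k=\begin{cases}-\varepsilon&\text{if }k\ge0,\\(4^{-k}-1)\,\varepsilon&\text{if }k<0.\end{cases}$$

Let $S_t$ be the matrix whose columns are the instances stored by the level before trial $t$, and let $\boldsymbol Y_t$ be the vector of their labels. Put $A_t(\lambda)=\lambda I+S_tS_t^\top$ and $\sigma_t^2(\lambda)=x_t^\top A_t(\lambda)^{-1}x_t$.

---

**Algorithm:** VETO-FIL.
**Parameters:** $n$, $N$.
**Initialization:** every level starts with no stored examples.

In trial $t$, get $x_t$ and do the following for $j=0,1,\dots,J$.

1. Call $x_t$ *novel* if $\sigma_t^2(\rho/v_0)>v_0$, and *familiar* otherwise. Let $\pi_t=q$ in the first case and $\pi_t=p$ in the second.
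2. With probability $\pi_t$, forward $x_t$, store $(x_t,Y_t)$ at level $j$ only, and end the trial.
3. Otherwise, for each $k$ compute $\widehat\Delta_{t,k}=x_t^\top A_t(\lambda_{t,k})^{-1}S_t\boldsymbol Y_t$. Here $\lambda_{t,k}=\rho/v_k$ if $x_t$ is familiar and $k\le0$, and $\lambda_{t,k}=1/v_k$ in all other cases.
4. **If** $\widehat\Delta_{t,k}\le\tau_k$ for all $k$, **then** discard $x_t$ and end the trial.

If no level has ended the trial, forward $x_t$ and ignore its label.

---

Figure 1: The filtering rule VETO-FIL.

The rule maintains $O(\ln^2n)$ inverse matrices. With rank-one updates, a trial takes $O(N^2\ln^2n)$ arithmetic operations.

### 4.1 Regret analysis

In the analysis we give each pair $(t,j)$ its own independent copy of $Y_t$ and its own uniform variable for Step 2. A trial reveals at most one label, and the level that receives it is chosen without looking at it. The law of the decisions is therefore unchanged.

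Fix a level $j$. Let $\mathcal G$ be generated by all variables of the earlier levels and by the uniform variables of level $j$. Steps 1 and 2 do not use the labels of level $j$. Hence $\mathcal G$ determines which trials reach the level, which are novel, which are stored, and which are *judged*, meaning that they reach Step 3. The labels of level $j$ are independent of $\mathcal G$.

For a judged trial write

$$\widehat\Delta_{t,k}=\Delta_t+b_{t,k}+\xi_{t,k},\qquad\text{where }b_{t,k}=\mathbb E[\widehat\Delta_{t,k}\mid\mathcal G]-\Delta_t.$$

Put $s_t=|\Delta_t|+\varepsilon$. Large biases are recorded by

$$\chi_{t,k}=\{t\text{ is judged and }|b_{t,k}|>s_t/4\},\qquad B_k=\mathbb E\sum_ts_t^2\,\chi_{t,k}.$$

**Lemma 2** *At every level the following hold.*

*(a) For a judged trial and $z>0$, each of the events $\xi_{t,k}\ge z$ and $\xi_{t,k}\le-z$ has probability at most $\exp(-4L4^kz^2/\varepsilon^2)$ given $\mathcal G$.*

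*(b) $B_k\lesssim4^kD/Z$ for $k\le0$, and $B_k\lesssim4^kLDZ^2$ for $k\ge1$.*

*Proof.* We first show that $\sigma_t^2(\lambda_{t,k})\le v_k$. This is clear if $\lambda_{t,k}=1/v_k$. If $x_t$ is familiar and $k\le0$, it follows from $A_t(\rho/v_k)\succeq4^kA_t(\rho/v_0)$. The coefficients of the labels in $\widehat\Delta_{t,k}$ form the vector $S_t^\top A_t(\lambda_{t,k})^{-1}x_t$, whose squared norm is at most $\sigma_t^2(\lambda_{t,k})$. Hoeffding's inequality now gives (a).

For a fixed $\lambda$, the bias is $b_t(\lambda)=-\lambda x_t^\top A_t(\lambda)^{-1}u$. By Cauchy–Schwarz,

$$b_t(\lambda)^2\le\lambda\,\sigma_t^2(\lambda).\tag{6}$$

The nonnegative quantity $\lambda^2u^\top A_t(\lambda)^{-1}u$ is initially at most $\lambda$. By the Sherman–Morrison formula, storing $x_t$ decreases it by $b_t(\lambda)^2/(1+\sigma_t^2(\lambda))$. A trial that reaches the level is stored with conditional probability $\pi_t$. Summing over such trials,

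$$\mathbb E\sum_t\pi_t\,b_t(\lambda)^2\,\{\sigma_t^2(\lambda)\le1\}\le2\lambda.\tag{7}$$

On judged trials $s_t^2\chi_{t,k}\le16b_{t,k}^2$. Also, by (3), $1/(pv_k)=8L4^k\gamma_0^{-2}\le8L4^kDZ^2$.

For $k\ge1$, inequality (7) gives $B_k\le32/(pv_k)$, as required.

Now let $k\le0$. A novel instance can be judged only if $q<1$, and then $q=Z^4p$. By (7), novel instances contribute at most $32/(Z^4pv_k)$ to $B_k$. If $\rho=Z^{-4}$, then (7) gives the same bound for familiar instances. If $\rho=\varepsilon^2/16$, familiar instances contribute nothing, since (6) gives $|b_{t,k}|\le\sqrt\rho\le s_t/4$. Thus $B_k\lesssim4^kLD/Z^2$, and $L\le12Z$ completes the proof. $\square$

**Lemma 3** *The expected number of instances stored by a level is at most $\big(D+32\,dL\ln(e/\rho)\big)/\varepsilon^2$.*

*Proof.* Trials with $\pi_t=p$ account for at most $np=D/\varepsilon^2$ stored instances in expectation. If $Z=1$ there are no other trials, so assume $Z>1$, which gives $d=N$.

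Suppose that $h$ novel instances are stored. Add their outer products, in order, to $(\rho/v_0)I$. The running matrix is dominated by $A_t(\rho/v_0)$, so each addition multiplies its determinant by at least $1+v_0\ge e^{v_0/2}$. Set $z=hv_0/N$. Bounding the final determinant through the trace gives

$$z/2\le\ln(1+z/\rho)\le\ln(1+z)+\ln(1/\rho)\le z/4+\ln(e/\rho).$$

Hence $h\le4N\ln(e/\rho)/v_0=32\,dL\ln(e/\rho)/\varepsilon^2$. $\square$

**Theorem 4** *There is a universal constant $C$ such that, for all $n,N\ge1$ and all $u,x_1,\dots,x_n$ in the unit ball,* VETO-FIL *satisfies*

$$R_n\le C\,\Phi(\gamma)+\sum_{t:\,|\Delta_t|<\gamma}|\Delta_t|\qquad\text{for every }\gamma\in[\gamma_0,1].$$

*In particular, if $\min_t|\Delta_t|\ge\gamma\ge0$, then $R_n\lesssim\Phi(\bar\gamma)$.*

*Proof.* The second claim follows from the first, since $n\gamma_0=D/\gamma_0\le2\Phi(\gamma_0)$. By (1), it is enough to bound the cost of wrong decisions on trials with $|\Delta_t|\ge\gamma$. We do so in three parts.

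*Part 1: wrong discards.* Fix a level and a judged trial with $\Delta_t\ge\gamma$. Let $y=s_t/\varepsilon$, so that $y\ge y_0:=1+\gamma/\varepsilon$. Let $k_0\le0$ be the least integer with $4^{-k_0}\le\max\{1,y/4\}$. Then $4^{k_0}y<16$, and $k_0\ge-j$ because $y\le2^{j+1}$.

For every $k\ge k_0$ we have $\tau_k+\varepsilon\le s_t/4$. So if $\chi_{t,k}=0$, the event $\widehat\Delta_{t,k}\le\tau_k$ forces $\xi_{t,k}\le-s_t/2$. By Lemma 2(a), this has conditional probability at most $\exp(-L4^ky^2)$.

Consider the least $k\ge k_0$ with $\chi_{t,k}=1$, which is determined by $\mathcal G$. If it exceeds $k_0$, apply the preceding bound to estimator $k-1$. If there is no such $k$, apply it to estimator $K$. This yields

$$\mathbb P(\text{level }j\text{ discards }x_t\mid\mathcal G)\le\chi_{t,k_0}+\sum_{k=k_0+1}^K\chi_{t,k}\,e^{-L4^{k-1}y^2}+e^{-L4^Ky^2}.$$

We bound the terms using $e^{-z}\le\min\{z^{-1/2},z^{-2}\}$ for $z>0$.

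- For $k_0\le k\le0$, the coefficient of $\chi_{t,k}$ is at most $4\cdot2^{-k}y^{-1/2}$. For $k=k_0$ this follows from $4^{k_0}y<16$.
- For $k\ge1$, by (5) the coefficient is at most $Z^{-12}e^{-4^{k-1}y^2}\le16^{1-k}Z^{-12}y^{-1/2}$.
- By the choice of $K$, the last term is at most $pe^{-y^2}\le py^{-5/2}$.

Multiply by $\Delta_t\le\varepsilon y=s_t^2/(\varepsilon y)$, sum over $t$ and take expectations. By Lemma 2(b) and $np\varepsilon^2=D$, the cost at this level is at most

$$\frac1{\varepsilon y_0^{3/2}}\Big(4\sum_{k\le0}2^{-k}B_k+Z^{-12}\sum_{k\ge1}16^{1-k}B_k+np\varepsilon^2\Big)\lesssim\frac D{\varepsilon y_0^{3/2}}\le D\min\Big\{\frac1\varepsilon,\frac{\sqrt\varepsilon}{\gamma^{3/2}}\Big\}.$$

The sum over $\varepsilon=2^{-j}$ splits at $\gamma$ into two geometric series, and is $\lesssim D/\gamma$.

*Part 2: wrong forwards at coarse levels.* Regard the last line of Figure 1 as a level $J+1$, with $\varepsilon_{J+1}=2^{-J-1}<\gamma_0$ and $q_{J+1}=1$. A trial with $\Delta_t\le-\gamma$ that reaches level $j$ is called *late* at $j$ if $|\Delta_t|\ge6\varepsilon_j$.

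A trial with $\Delta_t\le-\gamma$ that is forwarded at level $j$ without being late costs at most $6\varepsilon_j$, and can exist only if $6\varepsilon_j>\gamma$. For such levels $j\le J$,

$$\ln(e/\rho_j)\lesssim\ell(1/\gamma)\qquad\text{and}\qquad L_j\le12\,\ell(\gamma/\gamma_0)+2\ln(6\varepsilon_j/\gamma).$$

Level $J+1$ forwards at most $n\le D/\varepsilon_{J+1}^2$ instances. By Lemma 3 and (3), the cost of these trials is

$$\lesssim\sum_{j:\,6\varepsilon_j>\gamma}\frac{D+d\,\ell(1/\gamma)\,\ell(\gamma/\gamma_0)\big(1+\ln(6\varepsilon_j/\gamma)\big)}{\varepsilon_j}\lesssim\Phi(\gamma).$$

*Part 3: late trials.* Let $W_j$ be the expected sum of $|\Delta_t|$ over the trials late at $j$, and note that $W_0=0$. Level $j$ forwards with conditional probability at most $q_j$, so the remaining cost is at most $\sum_{j\le J+1}q_jW_j$.

A trial late at $j+1$ was judged at level $j$ and has $\Delta_t\le-\max\{\gamma,3\varepsilon_j\}$. Consider any judged trial satisfying this inequality. Either it is late at $j$, or $\gamma\le|\Delta_t|<6\varepsilon_j$.

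If all its $\chi_{t,k}$ vanish, a veto by estimator $k$ requires

$$\xi_{t,k}>\tau_k+|\Delta_t|-s_t/4\ge\tau_k+2\varepsilon\ge\max\{1,4^{-k}\}\,\varepsilon.$$

By Lemma 2(a), the conditional probability of some veto is then at most

$$\sum_{k\in\mathbb Z}e^{-4L4^{|k|}}\le2e^{-4L}\le\frac18\max\{p,Z^{-12}\}\le\frac p{8q}.$$

If instead some $\chi_{t,k}=1$, we use $|\Delta_t|\le s_t^2/\gamma$. Writing $B_{j,k}$ for the quantity $B_k$ of level $j$, we get

$$W_{j+1}\le\frac{p_j}{8q_j}\Big(W_j+6n\varepsilon_j\{6\varepsilon_j>\gamma\}\Big)+\frac1\gamma\sum_kB_{j,k}.$$

We have $q_{j+1}\le4q_j$, including for $j=J$ because $p_J>1/4$. Hence

$$q_{j+1}W_{j+1}\le\frac12q_jW_j+\frac{3D}{\varepsilon_j}\{6\varepsilon_j>\gamma\}+\frac{4q_j}\gamma\sum_kB_{j,k}.$$

Summing over $j$ and absorbing the first term on the right gives

$$\sum_{j\le J+1}q_jW_j\lesssim\frac D\gamma+\frac1\gamma\sum_{j\le J}q_j\sum_kB_{j,k}.$$

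It remains to show that the double sum is $\lesssim D$. Since $q_j\le\min\{1,Z^44^{j-J}\}$, we have $\sum_jq_j\lesssim\ln(eZ)\le Z$. By Lemma 2(b), the terms with $k\le0$ therefore total $\lesssim D$. Terms with $k\ge1$ occur only if $p_j<Z^{-12}$. In that case Lemma 2(b) and (5) give

$$q_j\sum_{k\ge1}B_{j,k}\lesssim DZ^6p_j\big(1+\ln(1/p_j)\big)\lesssim DZ^6\sqrt{p_j}.$$

These bounds form a geometric series whose largest term is below $D$. Adding the three parts and using (3) concludes the proof. $\square$

### 4.2 Dimension-free filtering in nearly linear time

The dimension-free bound does not require matrices. Set $d=\sqrt n$ whatever the value of $N$. Then $Z=L=\rho=1$, $D=\sqrt n$, $\gamma_0=n^{-1/4}$ and $q=p$, so the novelty test can be omitted.

For each level and each $k$, keep a vector $w$, initially zero, and use $\widehat\Delta_{t,k}=w^\top x_t$ in Step 3. When the level receives an example in Step 2, perform the Widrow–Hoff update

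$$w\leftarrow w+v_k\,(Y_t-w^\top x_t)\,x_t.$$

We call this rule WH-VETO-FIL. It takes $O(N\ln^2n)$ operations per trial. It uses the instances only through inner products, so it can be run with kernels.

**Theorem 5** *There is a universal constant $C$ such that, for all $u,x_1,\dots,x_n$ in the unit ball of any Hilbert space,* WH-VETO-FIL *satisfies*

$$R_n\le C\,\frac{\sqrt n}\gamma+\sum_{t:\,|\Delta_t|<\gamma}|\Delta_t|\qquad\text{for every }\gamma\in[n^{-1/4},1].$$

*In particular, if $\min_t|\Delta_t|\ge\gamma>0$, then $R_n\lesssim\min\{\sqrt n/\gamma,\ n^{3/4}\}$.*

*Proof.* With these parameters $\Phi(\gamma)=\sqrt n/\gamma$, the inequalities (3) hold, and Lemma 3 holds by its case $Z=1$. The proof of Theorem 4 uses the estimators only through Lemma 2, so it suffices to check that lemma. Let $\eta=v_k\le1$. For any vector $f$ and any $\|x\|\le1$,

$$\|f\|^2-\|(I-\eta xx^\top)f\|^2\ge\eta\,(x^\top f)^2.\tag{8}$$

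For (a), let $z_1,\dots,z_m$ be the instances received by the level in Step 2 before trial $t$. Define $f_m=x_t$ and $f_{i-1}=(I-\eta z_iz_i^\top)f_i$. Unrolling the updates shows that the label of $z_i$ has coefficient $c_i=\eta z_i^\top f_i$ in $\widehat\Delta_{t,k}$. These coefficients are determined by $\mathcal G$. Summing (8) gives $\sum_ic_i^2\le\eta\|x_t\|^2\le v_k$, and Hoeffding's inequality applies.

For (b), we use the potential argument of [7] on $\bar w=\mathbb E[w\mid\mathcal G]$. We have $b_{t,k}=x_t^\top(\bar w-u)$, and an update on $x_t$ multiplies $\bar w-u$ by $I-\eta x_tx_t^\top$. By (8), the squares $(x_t^\top(\bar w-u))^2$ sum to at most $1/\eta$ over the updates. Each trial that reaches the level causes an update with probability $p$. Hence $B_k\le16/(pv_k)=128\cdot4^kD$ for every $k$. $\square$

By Theorem 1, the last bound of Theorem 5 cannot be improved by more than a constant factor when $N\ge\max\{4,\sqrt n\}$ and $\gamma\le1/16$, even by a rule that knows $\gamma$ and has unlimited running time.
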